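# A Short Convergence Proof for the Wu–Gao–Ouyang Method of Minimizing a Product of Two Positive Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Gao and Ouyang proposed an outcome space branch and bound algorithm for minimizing a product of two positive convex functions over a compact convex set. This note gives a short, self-contained proof of their convergence theorem: with zero tolerance, either a global solution is generated in finitely many iterations, or every cluster point of the trial points is globally optimal. The proof rests on the pigeonhole principle and one inequality along a tangent. An example shows that "a global solution is generated" cannot be strengthened to "the algorithm stops". With a positive tolerance the algorithm always stops, at a point that is optimal within that tolerance.

**Keywords:** Global optimization, convex multiplicative programming, branch and bound, chord rule

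## 1 Introduction

The subject of this note is the problem

$$(SP_D)\quad\begin{cases}\min & \phi(x)=f_1(x)f_2(x)\\ \text{s.t.} & g_j(x)\le 0,\ j=1,\dots,m.\end{cases}$$

The functions $f_1,f_2,g_1,\dots,g_m$ are finite and convex on $R^n$, the feasible region $D$ is nonempty and bounded, and $f_1,f_2>0$ on $D$.

Methods that work with the outcomes $(f_1(x),f_2(x))$ include those of Thoai [8] and Benson [2]. The method of Wu, Gao and Ouyang [9] encloses the efficient outcomes in triangles and cuts a triangle by a tangent parallel to its chord. Its convergence is Theorem 7 of [9], and the argument given there is the only one known to us. That argument passes to nested subsequences, separates bounded from unbounded slopes, tries to exclude triangles that shrink to a segment, and appeals to general branch and bound theory.

The same subdivision is called the chord rule in the approximation of convex curves. Rote [7] found its rate of convergence. Daskalakis, Diakonikolas and Yannakakis [5] analyzed it through the areas of the triangles. These results bound the distance between the inner and outer polygons, which by itself does not make the trial points approach the optimum.

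Here Theorem 7 of [9] is derived from two observations. First, the chord and the tangent parallel to it become close, because the trial points crowd together. This is the familiar compactness argument for polyhedral approximation; see Kelley [6], Bertsekas and Yu [3], and, for packing versions, Ararat, Ulus and Umer [1]. Second, a quasi-concave function that has begun to fall along a tangent cannot rise again. No nested subsequences, limits of slopes or areas are needed, and no result of the cited papers is used.

Two points about the statement should be made at once. Exact optimality requires tolerance zero. Also, the theorem says that a solution is *generated* in finitely many iterations, and we prove it with this wording. The argument in [9] treats this alternative as if it meant that the algorithm *stops*. We show that this stronger statement is false for the trial points and true for the best points found so far.

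Section 2 fixes the notation in the outcome space. Section 3 treats branching and bounding. Section 4 states the algorithm and proves the theorem. Section 5 gives two examples, and Section 6 concludes.

## 2 The problem in the outcome space

Put $f=(f_1,f_2)$, $F=f(D)$ and $z(y)=y_1y_2$. The set $F$ is a compact subset of the open positive quadrant $P$, and $z^*=\min_F z$ is the optimal value of $(SP_D)$. Define $a^0$ and $b^0$ by

$$a_i^0=\min_{y\in F}y_i,\qquad b_1^0=\min\{y_1\mid y\in F,\ y_2=a_2^0\},\qquad b_2^0=\min\{y_2\mid y\in F,\ y_1=a_1^0\}.$$

Then $c^0=(a_1^0,b_2^0)$ and $d^0=(b_1^0,a_2^0)$ belong to $F$. The outcome space problem of [9] is

$$(SP_Y)\quad \min\{z(y)\mid y\in Y\},\qquad Y=\{y\mid f(x)\le y\le b^0\text{ for some }x\in D\}.$$

Since $z\ge z^*$ on $Y$, we have the following.

**(A)** If $y^*\in F$, $y^*\le b^0$ and $z(y^*)=z^*$, then $y^*$ is a global solution of $(SP_Y)$, and each $x^*\in D$ with $f(x^*)=y^*$ is a global solution of $(SP_D)$.

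The function $z$ satisfies $z(sy)=s^2z(y)$. The sets $\{y\in P\mid y_2\ge t/y_1\}$, $t>0$, are convex, so

$$z(w)\ge\min\{z(u),z(v)\}\qquad(u,v\in P,\ w\in[u,v]),\tag{1}$$

where $[u,v]$ is the line segment.

Write $u\preceq v$ if $u_1\le v_1$ and $u_2\ge v_2$, and put $r(y)=y_1/y_2$. In $P$, the relation $u\preceq v$ implies $r(u)\le r(v)$. The intermediate value theorem for $r$ therefore gives a second fact.

**(B)** If $u\preceq y\preceq v$, then every polygonal path in $P$ from $u$ to $v$ contains a positive multiple of $y$.

## 3 Branching and bounding

### 3.1 Partition of a cell

A *tangent* is a line $\{y\mid \ell(y)=\min_F\ell\}$, where $\ell$ is a nonzero linear form with nonnegative coefficients.

A *cell* is a possibly degenerate triangle $T=co\{c,p,d\}$ with $c\preceq p\preceq d$ and with *ends* $c,d\in F$. It carries a left tangent through $c$ and $p$, and a right tangent through $p$ and $d$. Every $y\in T$ satisfies $c\preceq y\preceq d$. The cell is *active* if

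$$z(p)<\min\{z(c),z(d)\}.\tag{2}$$

Its *chord form* is $\ell(y)=(c_2-d_2)y_1+(d_1-c_1)y_2$, so that $\ell(c)=\ell(d)$.

**Theorem 1** Let $T$ be an active cell with chord form $\ell$.

(i) The coefficients of $\ell$ are positive, $\ell\le\ell(c)$ on $T$, and every $y\in F$ with $\ell(y)\le\ell(c)$ lies in $T$.

(ii) Let $\bar y$ minimize $\ell$ on $F$. The tangent $H=\{y\mid\ell(y)=\ell(\bar y)\}$ meets the left and right tangents in single points $p'$ and $p''$. The triangles

$$T'=co\{c,p',\bar y\},\qquad T''=co\{\bar y,p'',d\},$$

with the tangent $H$ at $\bar y$ and the old tangents at $c$ and $d$, are cells contained in $T$.

**Proof** (i) By (B), some positive multiple $sp$ lies on $[c,d]$, and $s>1$ by (1) and (2). Hence $c_1\le p_1<sp_1\le d_1$ and $d_2\le p_2<sp_2\le c_2$. So the coefficients are positive, and $\ell(p)<\ell(sp)=\ell(c)$. Thus $T$ is nondegenerate and is the part of the angle $cpd$ where $\ell\le\ell(c)$. This angle contains $F$, since $F$ lies on one side of each tangent and contains $c$ and $d$.

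(ii) By (i), $\bar y\in T$. As $H$ is parallel to $[c,d]$, there is $t\in[0,1]$ with $p'=p+t(c-p)$, $p''=p+t(d-p)$ and $\bar y\in[p',p'']$. Therefore $c\preceq p'\preceq\bar y\preceq p''\preceq d$. □

### 3.2 Lower bounds

Put $\mu(T)=\min\{z(c),z(p),z(d)\}$. A *chain* is a finite list of cells that starts at $c^0$ and finishes at $d^0$, the right end of each cell being the left end of the next. Replacing an active cell $T$ by $T',T''$ turns a chain into a chain.

**Theorem 2** Every chain contains a cell with $\mu(T)\le z^*$.

**Proof** Take $y\in F$ with $z(y)=z^*$. Then $y\ge a^0$, and the inequalities $z(y)\le z(c^0)$ and $z(y)\le z(d^0)$ force $y\le b^0$. Thus $c^0\preceq y\preceq d^0$. By (B), some positive multiple $sy$ lies on a side $[c,p]$ or $[p,d]$ of a cell $T$ in the chain. That side lies on a tangent and $y\in F$, so $s\le1$. Now (1) gives $\mu(T)\le z(sy)\le z^*$. □

## 4 The algorithm and its convergence

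### 4.1 Statement of the algorithm

The following is Algorithm 1 of [9], with tolerance $0\le\varepsilon<1$. Our cells are the reduced simplexes on which [9] computes its bounds. Subproblems are solved exactly, and ties are broken arbitrarily.

**Algorithm 1**

*step 1* If $a^0=b^0$, stop with $v^0=a^0$. Otherwise start with the chain consisting of $T_0=co\{c^0,a^0,d^0\}$, with vertical left tangent and horizontal right tangent. Set $k=0$.

*step 2* Let $\ell_k$ be the chord form of $T_k=co\{c^k,p^k,d^k\}$. Find a minimizer $\bar x^k$ of $\ell_k(f(x))$ on $D$. Use the *trial point* $\bar y^k=f(\bar x^k)$ and its tangent $H_k$ to replace $T_k$ by $T_k',T_k''$ as in Theorem 1.

*step 3* Let the *incumbent* $v^k$ minimize $z$ among $c^0,d^0,\bar y^0,\dots,\bar y^k$, and put $\gamma_k=z(v^k)$. Let $\mu_k$ be the least $\mu(T)$ in the chain. If $\mu_k=\gamma_k$ or $\mu_k>(1-\varepsilon)\gamma_k$, stop.

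*step 4* Select a cell $T_{k+1}$ of the chain with $\mu(T_{k+1})=\mu_k$. Increase $k$ by one and return to step 2.

In [9], cells with $\mu(T)>(1-\varepsilon)\gamma_k$ are deleted. Since $\gamma_k$ never increases, such cells can never be selected. Keeping them changes neither the iterates nor the time of stopping.

If $a^0=b^0$, then $a^0\in F$ is optimal. Otherwise $a^0\notin F$, so $a^0$ differs from $c^0$ and $d^0$, and $T_0$ is active. Theorem 2 gives $\mu_k\le z^*\le\gamma_k$. A cell selected in step 4 therefore has $\mu(T_{k+1})<\gamma_k$, while $z\ge\gamma_k$ at its ends, so it is active too. Hence all steps are well defined, and

$$z(p^k)=\mu_{k-1}\le z^*\le\gamma_{k-1}\qquad(k\ge1).\tag{3}$$

Each end of $T_k$ is inherited, together with its tangent, either from step 1 or from some iteration $j<k$. In the second case we say that it *dates from* $j$. It then equals $\bar y^j$, its tangent is $H_j$, and $T_k\subset T_j$.

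For $k\ge1$, one end of $T_k$ dates from the iteration $j(k)$ that created $T_k$. Call the other end $e^k$. In an infinite run $j(k)\to\infty$, because each iteration creates two cells and each cell is selected at most once.

### 4.2 Proof of convergence

Measure the gap between the chord and its parallel tangent by

$$\rho_k=\ell_k(c^k)/\ell_k(\bar y^k)\ge1.$$

**Theorem 3** In an infinite run, $\rho_k\to1$.

**Proof** Let $i<k$. When $T_k$ is selected, $\bar y^i$ is an end of a cell in the chain, so $\bar y^i\preceq c^k$ or $d^k\preceq\bar y^i$. Thus $\bar y^i$ is an end of $T_k$ or lies outside $T_k$. In both cases $\ell_k(\bar y^i)\ge\ell_k(c^k)$, by Theorem 1(i).

Given $\delta>0$, cover $F$ by finitely many boxes $\{y\mid u\le y\le(1+\delta)u\}$. For all but finitely many $k$, the point $\bar y^k$ shares a box with an earlier $\bar y^i$. Then $\bar y^i\le(1+\delta)\bar y^k$, and so

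$$\rho_k\le\ell_k(\bar y^i)/\ell_k(\bar y^k)\le1+\delta.\qquad\square$$

**Theorem 4** If the left end of $T_k$ dates from $j$, then

$$z(y)\le\rho_j^2\,z(p^k)\qquad\text{for all }y\in T_k\text{ with }r(y)\ge r(p^k).$$

If the right end dates from $j$, the same bound holds for all $y\in T_k$ with $r(y)\le r(p^k)$. In particular,

$$z(e^k)\le\rho_{j(k)}^2\,z(p^k)\qquad(k\ge1).\tag{4}$$

**Proof** By symmetry it suffices to treat the left end. Write $y=sw$ with $w\in H_j$. Since $y\in T_j$, Theorem 1(i) gives $0<s=\ell_j(y)/\ell_j(\bar y^j)\le\rho_j$.

The points $c^k,p^k,w$ lie on $H_j\cap P$, along which $r$ is strictly monotone, and $r(c^k)\le r(p^k)\le r(w)$. Hence $p^k\in[c^k,w]$. As $z(c^k)>z(p^k)$, inequality (1) forces $z(w)\le z(p^k)$. Thus $z(y)=s^2z(w)\le\rho_j^2z(p^k)$. □

We can now prove Theorem 7 of [9].

**Theorem 5** Let $\varepsilon=0$. At least one of the following holds.

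(a) Algorithm 1 generates a global solution of $(SP_D)$ in finitely many iterations, that is, $z(v^k)=z^*$ for some $k$. This is always the case if it stops.

(b) It generates an infinite sequence $\{\bar y^k\}$ with $z(\bar y^k)\to z^*$. Every cluster point $y^*$ of this sequence is a global solution of $(SP_Y)$, and each $x^*\in D$ with $f(x^*)=y^*$ is a global solution of $(SP_D)$.

**Proof** A stop in step 1 gives an optimal point, and a stop in step 3 gives $\mu_k=z^*=\gamma_k$. So if (a) fails, the run is infinite and $\gamma_k>z^*$ for every $k$.

Fix $\delta>0$. By Theorem 3, choose $N$ with $\rho_j^2\le1+\delta$ for all $j>N$. Since $j(k)\to\infty$ and $\gamma_N>z^*$, relations (3) and (4) show that for all large $k$

$$j(k)>N\qquad\text{and}\qquad z(e^k)\le\rho_{j(k)}^2z^*<\gamma_N.$$

Then $e^k$ is none of $c^0,d^0,\bar y^0,\dots,\bar y^N$, so *both* ends of $T_k$ date from iterations later than $N$. The two halves of Theorem 4, with (3), now give $z\le(1+\delta)z^*$ on all of $T_k$.

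Since $\bar y^k\in F\cap T_k$, it follows that $z(\bar y^k)\to z^*$. A cluster point $y^*$ lies in the closed set $F\cap T_0$, so $y^*\le b^0$ and $z(y^*)=z^*$. Apply (A). □

**Deduction 1** If $\varepsilon=0$ and the run is infinite, then $\mu_k\to z^*$, $\gamma_k\to z^*$, and every cluster point of $\{v^k\}$ is a global solution of $(SP_Y)$. If $0<\varepsilon<1$, the algorithm stops, and its output satisfies $(1-\varepsilon)z(v^k)<z^*$.

**Proof** For $k\ge1$, relations (3) and (4) give

$$\mu_{k-1}\le z^*\le\gamma_{k-1}\le z(e^k)\le\rho_{j(k)}^2\,\mu_{k-1}.$$

So in any infinite run both bounds tend to $z^*$, and (A) applies to the cluster points of $v^k\in F\cap T_0$. For $\varepsilon>0$ this convergence would trigger step 3, so the run is finite. The estimate for the output follows from the stopping test and $\mu_k\le z^*$. □

## 5 Examples

**Example 1** Alternative (a) of Theorem 5 cannot be replaced by "the algorithm stops". Take $\varepsilon=0$, $D=[0,1]^2$ and

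$$f_1(x)=1+x_1+x_2,\qquad f_2(x)=7-2x_1-2x_2+x_2^2.$$

Here $c^0=(1,7)$ and $d^0=f(1,1)=(3,4)$. With $s=x_1+x_2\in[0,2]$ we have $\phi(x)\ge7+s(5-2s)$. So $c^0$ is optimal, and $\gamma_k=z^*=7$ for all $k$.

Suppose that $c^k=c^0$, with vertical tangent, and that $d^k=f(1,t)=(2+t,\,5-2t+t^2)$ with $0<t\le1$. This holds for $k=0$. Put $\eta=t^2/(1+t)$. Then $\ell_k$ is a positive multiple of $(2-\eta)y_1+y_2$, and

$$(2-\eta)f_1(x)+f_2(x)=9-\eta-\eta x_1-\eta x_2+x_2^2.$$

The unique minimizer is $\bar x^k=(1,\eta/2)$. The cell $T_k'$ has the vertex $(1,\,7-\eta-\eta^2/4)$, so $\mu(T_k')<7$. The cell $T_k''$ lies in $\{y\ge(2,4)\}$, so $\mu(T_k'')\ge8$ and it is never selected.

Hence $T_{k+1}=T_k'$, and the situation repeats with $t$ replaced by $\eta/2\in(0,t/4]$. The algorithm never stops, and $\bar y^k\to(2,5)$, where $z=10>z^*$. The selected cells shrink to the segment from $(1,7)$ to $(2,5)$, a possibility that the argument in [9] rejects.

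**Example 2** A positive tolerance does not guarantee an exact solution. Given $0<\varepsilon<1$, take $M=1/\varepsilon$, $D=[0,1]$ and $f(x)=(M+x,\ M+(1-x)^2)$. Then $\bar x^0=1/2$ and $\phi(1/2)<\phi(0)=\phi(1)=M(M+1)$. Since $\mu_0\ge M^2$, we get $\mu_0/\gamma_0>M/(M+1)>1-\varepsilon$. The algorithm stops at $x=1/2$, which is not optimal because $\phi'(1/2)=-1/4$.

## 6 Concluding remark

The proof has three features worth noting.

(1) The pigeonhole argument of Theorem 3 replaces the analysis of slopes and nested triangles.

(2) General branch and bound theory (see Horst and Tuy [4]) is commonly applied by showing that nested cells shrink to points. Example 1 shows that this can fail here. Theorem 4 bounds the objective on a cell however long the cell is.

(3) The proofs use only that $F$ is a nonempty compact subset of $P$. Beyond that, convexity serves to make the subproblems convex programs.
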